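# A three-halves law for auto-associative nonlinear PCA in white noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Girard's Auto-Associative Composite (AAC) models extend Principal Component Analysis (PCA) by adding one nonlinear dimension per iteration. We determine how much these iterations can gain when the data are a bounded signal plus Gaussian white noise. Let $s$ be the largest principal standard deviation divided by the noise level. For every projection index, $d$ least squares iterations are matched, up to any fixed tolerance, by PCA with $O(s\,d^{3/2})$ components, even if the regressions are exact. The same holds for additive models with orthogonal axes.

This order is attained on Girard's test case, the translates of a Hanning kernel. With $n$ sampling points, a kernel covering a fixed number of them and noise of fixed total energy, explaining a fixed share of the signal takes a dimension of order $n$ for PCA, $n^{2/3}$ for the best run of the algorithm, and $\log n$ for the best AAC model.

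## 1 Problem statement

Girard [7] approximates data in $\mathbb R^n$ by manifolds of increasing dimension. Each iteration of his algorithm selects an axis by maximizing an index, regresses the current residual on its projection on this axis, and subtracts the fit. He proves that the error decreases and vanishes after $n$ iterations. On translated curves, he observes that one iteration does the work of five principal components.

We ask how large such a gain can be, and how much a better index could increase it. Section 2 gives lower bounds on the residual error. Section 3 transfers the main one to finite data sets, and Section 4 shows that its order is attained.

### 1.1 Principal Component Analysis

As in [8], the data are described by a random vector $X\in\mathbb R^n$. We assume throughout:

**(H)** $X=Z+\sigma\xi$, where $\sigma>0$, $Z$ is centered with $\|Z\|\le1$, and $\xi$ is a standard Gaussian vector independent of $Z$.

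The signal $Z$ may have any bounded distribution, since the constant $1$ only fixes the unit of length. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the covariance matrix of $X$, and put $s=\sqrt{\lambda_1}/\sigma$. The residual error of PCA with $D$ components is
$$R^{\rm PCA}_D=\sum_{j>D}\lambda_j ,$$
which we extend to real $D\ge0$ by linear interpolation. A model with residual error $R$ is *matched by $D$ components with tolerance $\varepsilon$* if $R^{\rm PCA}_D\le R+\varepsilon$.

### 1.2 Some known limits of nonlinear PCA

The method of [7] was given a cheaper index by Girard and Iovleff [8], and a polynomial variant was studied by Laparra et al. [12].

The closest lower bounds known to us count dimensions. An autoencoder with $d$ hidden units and a linear output layer cannot improve on $d$ principal components [1]. A polynomial decoder cannot improve on a linear space with one dimension per monomial [2]. For cubic splines with $M$ knots, the same count matches $d$ iterations by $d(M+4)$ components. This says nothing when $M$ is large. Without noise, a few linear measurements can indeed determine translated profiles that have no good low-dimensional linear approximation [3].

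Under (H), we obtain bounds in which the number of knots does not appear. At fixed tolerance, a model of dimension $d$ is matched by the following numbers of components.

| Model | Components |
|---|---|
| Any run of the algorithm, or any additive model with orthogonal axes | $O(s\,d^{3/2})$ |
| Any Perceptron with activations of at most exponential growth | $O(s^2d^2)$ |
| Any AAC model | $O(s)^d$ |

The first order is optimal, and exponential growth in $d$ does occur in the third line. We do not know the optimal order in the second.

The main tool is an exact simulation of Gaussian noise by rounding to a random grid. It is Wilson's layered multishift coupling [14], also known as layered quantization [10]. We use it to show that a nonlinear model is, in law, a random linear model of small dimension outside an event of small probability.

## 2 Limits of Auto-Associative models

### 2.1 Notations and Assumptions

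**Definition 2.1** *A model of dimension $d\le n$ consists of unit axes $a^1,\dots,a^d$, real principal variables $t_1,\dots,t_d$ that are functions of the projections $y_k=\langle a^k,X\rangle$, and Borel restoration functions $S^k:\mathbb R\to\mathbb R^n$. Its output, residual error and information ratio are*
$$F=\sum_{k=1}^dS^k(t_k),\qquad R_d=\mathbb E\|X-F\|^2,\qquad Q_d=1-R_d/R_0,$$
*where $R_0=\mathbb E\|X\|^2$. We write $r_k=X-\sum_{j\le k}S^j(t_j)$ and $v_k=\mathbb E\,t_k^2$. The model is* triangular *if the axes are orthonormal and $t_k=y_k-\phi_k(t_1,\dots,t_{k-1})$ for Borel functions $\phi_k$.*

**Definition 2.2** *Suppose that the axes are orthonormal, that $\langle a^k,S^k(t)\rangle=t$, and that $\langle a^j,S^k(t)\rangle=0$ for $j<k$. The model is an* AAC model *if $t_k=\langle a^k,r_{k-1}\rangle$, and an* Auto-Associative Additive (AAA) model *if $t_k=y_k$.*

*A* Perceptron *is a model with $t_k=y_k$, arbitrary unit axes, and arbitrary $S^k$ of at most exponential growth.*

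AAC and AAA models are triangular. In [7], each $S^k$ must also be continuously differentiable and vanish at $0$. Our lower bounds do not need this, and our constructions can be made to satisfy it.

**Definition 2.3** *A* run of the algorithm *builds an AAC model as follows. At step $k$, any unit axis $a^k$ orthogonal to the previous ones is selected, and $t_k=\langle a^k,r_{k-1}\rangle$. Each coordinate of $S^k(t_k)$ is the least squares fit of the same coordinate of $r_{k-1}$ in a closed linear space of functions of $t_k$. This space is common to all coordinates and contains $t_k$.*

This covers every projection index, splines with any knots, and the exact regression $S^k(t_k)=\mathbb E[r_{k-1}\mid t_k]$. By linearity of the fit, the constraints of Definition 2.2 hold almost surely and $r_k$ is orthogonal to $a^1,\dots,a^k$.

### 2.2 Approximation limits of the algorithm

**Theorem 1** *Assume* (H).

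1. *For every triangular model and every $D>0$,*
$$R_d\ \ge\ R^{\rm PCA}_{d+D}-\frac{2}{\pi\sigma^2D^2}\Big(\sum_{k=1}^dv_k^{1/3}\Big)^3.\tag{1}$$
2. *For every run of the algorithm,* (1) *holds with $\lambda_k$ in place of $v_k$.*
3. *For every $\varepsilon>0$, every run of the algorithm and every AAA model is matched by $d+s\,d^{3/2}/\sqrt\varepsilon$ components with tolerance $\varepsilon$.*

The proof rests on three lemmas. The first applies Wilson's coupling to one principal variable after another.

**Lemma 2.1** *Given a triangular model, one can realize $(Z,\xi)$ together with random sets $\mathcal L_1,\dots,\mathcal L_d\subset\mathbb R$ so that:*

- *$Z,\mathcal L_1,\dots,\mathcal L_d$ are independent;*
- *$t_k\in\mathcal L_k$ for every $k$;*
- *the expected number of points of $\mathcal L_k$ in a Borel set $B$ is $|B|/(\sqrt{2\pi}\,\sigma)$.*

**Proof of Lemma 2.1:** Let $\rho$ be the norm of a standard Gaussian vector of $\mathbb R^3$, so that $\mathbb E(1/\rho)=\sqrt{2/\pi}$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence $\rho$ times an independent uniform variable on $[-1,1]$ is standard Gaussian.

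Take copies $\rho_k$ of $\rho$ and uniform variables $\theta_k$ on $[0,1]$, all independent of each other and of $Z$. Put
$$\mathcal L_k=2\sigma\rho_k(\mathbb Z+\theta_k).$$
The mean number of points per unit length is $\mathbb E[1/(2\sigma\rho)]=1/(\sqrt{2\pi}\sigma)$. For each fixed $u$, the point of $\mathcal L_k$ nearest to $u$ is uniform on $[u-\sigma\rho_k,u+\sigma\rho_k]$ given $\rho_k$. Its law is therefore $N(u,\sigma^2)$.

Define recursively $u_k=\langle a^k,Z\rangle-\phi_k(t_1,\dots,t_{k-1})$, and let $t_k$ be the point of $\mathcal L_k$ nearest to $u_k$. Given $Z,\mathcal L_1,\dots,\mathcal L_{k-1}$, the variable $g_k=(t_k-u_k)/\sigma$ is standard Gaussian. So the $g_k$ are independent standard Gaussian variables, independent of $Z$.

Let $\xi$ be the sum of $\sum_kg_ka^k$ and an independent standard Gaussian vector of the orthogonal complement of the axes. Then the $t_k$ are the principal variables of $X=Z+\sigma\xi$. □

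Let $\Pi$ be the orthogonal projection on the span of the axes. Put $\Pi^\perp=Id-\Pi$ and $Y=\Pi^\perp(Z-F)$.

**Lemma 2.2** *Consider any model. Let $H$ be a random linear subspace, independent of $Z$, which contains the axes and satisfies $\mathbb E\dim H\le d+D$. Then*
$$R_d\ge(n-d)\sigma^2+\mathbb E\|Y\|^2,\tag{2}$$
$$(n-d)\sigma^2+\mathbb E\,{\rm dist}(Z,H)^2\ge R^{\rm PCA}_{d+D},\tag{3}$$
$$\min(\|Y\|^2,1)\ge{\rm dist}(Z,H)^2-\mathbf 1\{F\notin H\}.\tag{4}$$
*In particular, $R_d\ge R^{\rm PCA}_{d+D}-\mathbb P(F\notin H)$.*

**Lemma 2.3** *A run of the algorithm on any centered square integrable vector satisfies $v_k\le\lambda_1$ and*
$$\sum_{k=1}^dv_k^{1/3}\le\sum_{k=1}^d\lambda_k^{1/3}.$$

These two lemmas, and the later ones, are proved in the appendix.

**Proof of Theorem 1:** We may assume that all $v_k$ are finite. Use the realization of Lemma 2.1. Given thresholds $T_k>0$, let $H$ be spanned by the axes and by the vectors
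$$S^k(t),\qquad t\in\mathcal L_k\cap[-T_k,T_k],\quad 1\le k\le d.$$
This subspace is independent of $Z$, and
$$\mathbb E\dim H\le d+\sqrt{\frac2\pi}\,\frac1\sigma\sum_kT_k,\qquad\{F\notin H\}\subset\bigcup_k\{|t_k|>T_k\}.\tag{5}$$

Put $W=\sum_kv_k^{1/3}$ and choose $T_k=\tau v_k^{1/3}$ with $\tau=\sqrt{\pi/2}\,\sigma D/W$. Then $\mathbb E\dim H\le d+D$, and Markov's inequality gives
$$\mathbb P(F\notin H)\le\sum_k\frac{v_k}{T_k^2}=\frac W{\tau^2}=\frac{2W^3}{\pi\sigma^2D^2}.$$
Lemma 2.2 yields (1), and Lemma 2.3 yields the second assertion.

For runs and for AAA models, $v_k\le\lambda_1$, so $W^3\le d^3s^2\sigma^2$. Taking $D=s\,d^{3/2}/\sqrt\varepsilon$ gives the third assertion. □

### 2.3 Comparison with general AAC models and Perceptrons

An AAC model that is not fitted step by step may have very large $v_k$. A Perceptron may have nearly parallel axes. These two classes require separate bounds.

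**Theorem 2** *Assume* (H) *and let $\varepsilon>0$. With tolerance $\varepsilon$:*

1. *every triangular model is matched by $d+(e s^2/\varepsilon)^{d/2}$ components;*
2. *every Perceptron is matched by $d+d\lceil33\,d s^2/\varepsilon\rceil$ components.*

The first assertion is a form of the classical sphere-packing bound. The second uses the next lemma, which counts one vector per axis and per polynomial degree, in the spirit of Daniely's depth separation argument [4].

**Lemma 2.4** *Let $f(x)=\sum_{k\le d}S^k(\langle a^k,x\rangle)$ be the output of a Perceptron. Let $L\ge1$ be an integer, and suppose that $\mathbb E\|f(z_0+\sigma\xi)\|^2\le6$ at some point $z_0$. There is a subspace $H_0$ of dimension at most $dL$ such that*
$${\rm dist}\big(\mathbb Ef(z+\sigma\xi),H_0\big)\le3\cdot2^{-L}\quad\text{whenever}\quad\|\Pi(z-z_0)\|^2\le\frac{\sigma^2L}{4e}.$$

**Proof of Theorem 2:**

1\. Apply Lemma 2.1 with all $\phi_k=0$, so that $y=(y_1,\dots,y_d)$ belongs to the grid $\mathcal L_1\times\dots\times\mathcal L_d$. Let $B\subset\mathbb R^d$ be the centered ball of radius $\sqrt{d\lambda_1/\varepsilon}$. Then $\mathbb P(y\notin B)\le\varepsilon$.

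The volume of $B$ is at most $(2\pi e\lambda_1/\varepsilon)^{d/2}$, so it contains at most $(es^2/\varepsilon)^{d/2}$ grid points on average. The output $F$ is a function of $y$. Apply Lemma 2.2 to the span of the axes and of the values of this function at these grid points.

2\. Write $\Pi^\perp F=f(X)$, which is again the output of a Perceptron with the same axes. Put
$$\mathcal E(z)=\mathbb E\|\Pi^\perp z-f(z+\sigma\xi)\|^2,\qquad m=\mathbb E\|\Pi Z\|^2/\sigma^2\le d(s^2-1).$$
We have $\mathbb E\|Y\|^2=\mathbb E\,\mathcal E(Z)$. If this exceeds $1$, then (2) gives $R_d\ge R_d^{\rm PCA}$ and we are done.

Otherwise, each of the events $\mathcal E(Z)>2$ and $\|\Pi Z\|^2>2m\sigma^2$ has probability less than $1/2$. Choose a value $z_0$ of $Z$ outside both, with $\|z_0\|\le1$. Then
$$\mathbb E\|f(z_0+\sigma\xi)\|^2\le(1+\sqrt2)^2<6,\qquad\mathbb E\|\Pi(Z-z_0)\|^2\le3m\sigma^2.$$

Let $H$ be spanned by the axes and the space $H_0$ of Lemma 2.4. The condition of that lemma holds at $z=Z$ except with probability $12em/L\le33m/L$. Where it holds, Jensen's inequality and ${\rm dist}(z,H)\le1$ give
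$$\mathcal E(z)\ge\|\Pi^\perp z-\mathbb Ef(z+\sigma\xi)\|^2\ge{\rm dist}(z,H)^2-6\cdot2^{-L}.$$
Since $6\cdot2^{-L}\le3/L$ and $m+1\le ds^2$, inequalities (2) and (3) give
$$R_d\ge R^{\rm PCA}_{d+dL}-33\,ds^2/L.$$
Take $L=\lceil33\,ds^2/\varepsilon\rceil$. □

## 3 Finite data sets

In [7] the algorithm runs on a centered sample $x^1,\dots,x^N$, with cubic splines as restoration functions. Let $\widehat R_d$ be the mean squared residual on the sample. A spline with about $N$ knots can interpolate the data, so the number of knots has to be limited.

**Theorem 3** *Fix a law satisfying* (H), *a dimension $d$ and $\varepsilon>0$, and put $D=s\,d^{3/2}/\sqrt\varepsilon$. Draw $N$ independent copies of $X$, and let $M=M_N\ge2$ satisfy $M\log M=o(N)$. With probability tending to one, all runs on the centered sample that use cubic splines with at most $M$ knots satisfy*
$$\widehat R_d\ge R^{\rm PCA}_{d+D}-\varepsilon .$$
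*The axes and the knots may depend on the sample in any way.*

**Proof of Theorem 3:** Let $\xi'$ be standard Gaussian in $\mathbb R^{n-d}$. Choose $A$ so large that
$$\mathbb E\min(\|w+\sigma\xi'\|^2,A)\ge(n-d)\sigma^2+\min(\|w\|^2,1)-\varepsilon/10\quad\text{for all }w\in\mathbb R^{n-d}.$$
For $\|w\|\le1$ this is possible by uniform integrability. It extends to all $w$ because the left side is nondecreasing in $\|w\|$.

Put $T=\sqrt{\pi/2}\,\sigma D/d$. We have $\|X-F\|\ge\|Y+\sigma\Pi^\perp\xi\|$, where $\Pi^\perp\xi$ is independent of $Y$. So (3), (4) and (5), with all $T_k=T$, show that every triangular model satisfies
$$\int_0^A\mathbb P(\|X-F\|^2>u)\,du+\mathbb P\big(\max_k|t_k|>T\big)\ge R^{\rm PCA}_{d+D}-\varepsilon/10.\tag{6}$$
Fitted models are triangular, since the sample mean can be absorbed in $S^1$ and in the $\phi_k$.

We use two known facts.

- A class of sets with $p$ real parameters, described by a fixed Boolean combination of $m$ polynomial inequalities of degree at most $\delta$, has VC dimension at most $2p\log_2(8e\delta m)$ [9].
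- Over a class of VC dimension $V$, the largest difference between empirical and true probabilities has expectation $O(\sqrt{V/N})$ [6].

The events in (6) depend on $O(M)$ parameters: the center, the axes, the knots, the coefficients and $u$. Once a polynomial piece is chosen at each step, the $t_k$ and $\|X-F\|^2$ are polynomials of bounded degree in the point and the parameters. Thus $m=O(M^d)$ and $V=O(M\log M)=o(N)$. Consequently (6) holds for the empirical law, uniformly over all these models, up to an error tending to zero in probability.

For the empirical law, the integral is at most $\widehat R_d$. By Lemma 2.3, the second term is at most $d\widehat\lambda_1/T^2$, where $\widehat\lambda_1$ is the largest sample eigenvalue. This tends to $2\varepsilon/\pi$, and $2/\pi+1/10<1$. □

## 4 Optimality on a data set made of curves

We return to the example of [7, Section 4.2] and add noise. Fix an integer $\ell\ge2$ and the Hanning kernel
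$$h(x)=\ell^{-1}\cos^2\!\Big(\frac{\pi x}{2\ell}\Big)\mathbf 1\{|x|\le\ell\},\qquad\beta=\int h^2=\frac3{4\ell}.$$
Let $z(u)=(h(u-i))_{1\le i\le n}$, and let $U$ be uniform on $[\ell,n+1-\ell]$, an interval of length $n'=n+1-2\ell$. The data are
$$X=z(U)-\bar z+\sigma\xi,\qquad\bar z=\mathbb Ez(U).$$
When $\sigma^2=\nu/n$, the share of the signal in the total variance tends to $\beta/(\beta+\nu)$.

**Theorem 4** *Fix $\nu>0$ and $0<q<\beta/(\beta+\nu)$. For a class of models, let $d^*$ be the smallest dimension at which some member has $Q_d\ge q$. The following hold for large $n$, with constants depending only on $\ell,\nu,q$.*

1. *If $0<\sigma^2\le\nu/n$, then $d^*\asymp n$ for PCA, and $d^*\asymp1+n\sigma^{2/3}$ both for runs of the algorithm and for AAA models.*
2. *If $\sigma^2=\nu/n$, this last order is $n^{2/3}$. In that case $d^*\asymp\log n$ for AAC models, and $c\,n^{1/2}\le d^*\le Cn^{2/3}$ for Perceptrons.*

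The proof occupies the next three paragraphs. The letters $c$ and $C$ denote positive constants depending only on $\ell,\nu,q$.

**Lemma 4.1**

1. *These data satisfy* (H), *with $\lambda_1\le\sigma^2+1/n'$ and $\beta+n\sigma^2-1/n'\le R_0\le\beta+n\sigma^2$.*
2. *For $\ell\le u\le n+1-\ell$, the coordinates of $z(u)$ sum to $1$. Also $\bar z_i=1/n'$ for $2\ell\le i\le n-2\ell$.*
3. *We have $\|z(u)-z(u')\|\le C|u-u'|$, and the center of mass $\kappa(u)=\sum_{i\in\mathbb Z}i\,h(u-i)$ satisfies $\kappa'\ge c$.*

### 4.1 Lower bounds

By Lemma 4.1, $\lambda_1\le C/n$, so $R_0-R^{\rm PCA}_D\le CD/n$. On the other hand, $Q_d\ge q$ forces $R_0-R_d\ge q\beta/2$. For PCA this gives $cn\le d^*\le n$.

Apply Theorems 1 and 2 with $\varepsilon=q\beta/4$. In each case the number of matching components must be at least $cn$.

For runs and AAA models, we get $s\,d^{3/2}\ge cn$. Since $s\le C/(\sigma\sqrt n)$, this gives $d\ge cn\sigma^{2/3}$, and of course $d\ge1$.

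When $\sigma^2=\nu/n$, the ratio $s$ is bounded. We then get $d^2\ge cn$ for Perceptrons and $C^d\ge cn$ for AAC models.

For the upper bounds we construct, for each large constant $\Gamma$, models such that
$$R_0-R_d\ge\beta-C/\Gamma-o(1)\qquad(n\to\infty).\tag{7}$$
This suffices because $qR_0\le q(\beta+\nu)<\beta$.

### 4.2 An optimal run of the algorithm

Each axis will be a steep ramp on a short block of coordinates. It locates the curve accurately when the curve lies in that block, and sees only noise when the curve misses it.

Take $d=\lceil\Gamma(1+n\sigma^{2/3})\rceil$. Let $b$ be the largest even integer with $d(b+2\ell)\le n-2\ell$. Uniformly in $\sigma^2\le\nu/n$, we have $d=o(n)$, $b\to\infty$ and $db\sim n$.

Place $d$ blocks $B_1,\dots,B_d$ of $b$ consecutive indices from left to right, each preceded by $2\ell$ unused indices. The support of $z(u)$ never meets two blocks, and $\bar z$ is constant on the blocks. Let $o_k$ be the midpoint of $B_k$, and define the unit axes
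$$a^k_i=\alpha\big(i-o_k+b\,{\rm sign}(i-o_k)\big)\mathbf 1\{i\in B_k\}.$$
On $B_k$ we have $\alpha b\le|a_i^k|\le\frac32\alpha b$. Hence the normalizing factor satisfies $\frac23b^{-3/2}\le\alpha\le b^{-3/2}$. As $b\le n/d$,
$$\frac\sigma\alpha\le C\,\Gamma^{-3/2},\qquad\Big(\frac\sigma{\alpha b}\Big)^2\le\frac Cd.\tag{8}$$
Let $E_k$ be the space of vectors supported on $B_k$ whose coordinates sum to zero. It contains $a^k$ and is orthogonal to $\bar z$.

**Lemma 4.2** *In every run with these axes, $\langle v,r_{k-1}\rangle=\langle v,X\rangle$ for all $v\in E_k$. In particular $t_k=y_k$, so the run is also an AAA model.*

Consider first exact regressions. Let $f_k$ be a bounded function with values in $E_k'=E_k\cap(a^k)^\perp$. Then
$$\begin{aligned}R_{k-1}-R_k=\mathbb E\|S^k(t_k)\|^2&\ge\mathbb E\big[2\langle r_{k-1},f_k(y_k)\rangle-\|f_k(y_k)\|^2\big]\\&=\mathbb E\big[2\langle z(U),f_k(y_k)\rangle-\|f_k(y_k)\|^2\big].\end{aligned}\tag{9}$$
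The last step uses Lemma 4.2 and the independence of $y_k$ from the noise in $E_k'$.

We now choose $f_k$. Put $J_k=\{u:\ell\le|u-o_k|\le b/2-\ell\}$. For $u\in J_k$, the support of $z(u)$ lies in one half of $B_k$, so
$$\gamma(u):=\langle a^k,z(u)\rangle=\alpha\big(\kappa(u)-o_k+b\,{\rm sign}(u-o_k)\big).$$
Therefore $|\gamma(u)|\ge\alpha b$ and $|\gamma(u)-\gamma(u')|\ge c\alpha|u-u'|$ on $J_k$.

Set $\hat z(y)=0$ if $|y|<\alpha b/2$. Otherwise set $\hat z(y)=z(\hat u)$, where $\hat u\in J_k$ minimizes $|\gamma(\hat u)-y|$. Let $f_k$ be the projection of $\hat z$ on $E_k'$. This removes the components along the indicator of $B_k$ and along $a^k$, so
$$\|\hat z-f_k\|^2\le1/b+\max_i(a^k_i)^2\le4/b.$$

Let $\Psi$ be the last bracket in (9), and let $g=\langle a^k,\xi\rangle$. We always have $\Psi\ge-3\cdot\mathbf 1\{\hat z\ne0\}$. There are three cases.

- Suppose $U\in J_k$. If $\hat z\ne0$, then $|\gamma(\hat u)-\gamma(U)|\le2\sigma|g|$. If $\hat z=0$, then $\sigma|g|\ge\alpha b/2\ge\alpha$. Either way, $\|z(U)-\hat z\|\le C\sigma|g|/\alpha$. Since $\Psi\ge\|z(U)\|^2-\|z(U)-\hat z\|^2-4b^{-1/2}$, (8) gives
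$$\mathbb E[\Psi\mid U]\ge\|z(U)\|^2-C\Gamma^{-3}-4b^{-1/2}.$$
- Suppose the support of $z(U)$ misses $B_k$. Then $y_k=\sigma g$. By (8) and $\mathbb Eg^4=3$, the event $\hat z\ne0$ has conditional probability at most $C/d^2$.
- The remaining values of $U$ have probability at most $C/n$.

The sets $J_k$ are disjoint, and their union has probability $d(b-4\ell)/n'\to1$. Also $\mathbb E\|z(U)\|^2=\beta$. Summing (9) over $k$ gives
$$R_0-R_d\ge\beta-o(1)-C\big(\Gamma^{-3}+b^{-1/2}+1/d+d/n\big).$$
This implies (7), because $d\ge\Gamma$.

For a run with splines, (9) holds whenever $f_k$ is a spline of the chosen space. Cubic splines vanishing at $0$ are dense among square integrable functions of $y_k$, since $y_k$ has a density. So (7) also holds for spline runs with suitable knots. These runs are both AAA models and Perceptrons.

### 4.3 An AAC model of logarithmic dimension

Let $\sigma^2=\nu/n$ and $d=\lceil\Gamma\log n\rceil$, with $\Gamma\ge45$. We first recover the curve from $d$ rounded projections. We then pack these into one principal variable, using the digit device familiar from Kolmogorov's superposition theorem [11].

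**Recovering the curve.** Let $\mathcal N$ be the set of points $z(u)$ with $u\in[\ell,n+1-\ell]\cap\frac1n\mathbb Z$. It has at most $n^2$ elements.

For a fixed $v\ne0$, a uniformly random orthogonal projection $\Pi$ of rank $d$ satisfies $\|\Pi v\|^2\ge\frac d{2n}\|v\|^2$ except with probability at most $e^{-d/11}$ [5, Lemma 2.2]. By the union bound, some $\Pi$ satisfies this for all differences of points of $\mathcal N$. Take an orthonormal basis of its range as axes.

Put $\delta_k=\lfloor ny_k\rfloor$ and $\tilde y=\sum_k\delta_ka^k/n$. Let $\hat z\in\mathcal N$ minimize $\|\Pi(\hat z-\bar z)-\tilde y\|$, and let $z^*\in\mathcal N$ be nearest to $z(U)$. Then $\|z^*-z(U)\|\le C/n$, and
$$\tilde y=\Pi(z^*-\bar z)+\sigma\Pi\xi+\zeta,\qquad\|\zeta\|^2\le Cd/n^2.$$

With $v=\Pi(\hat z-z^*)$, minimality gives $\|v\|^2\le2\langle v,\sigma\xi+\zeta\rangle$. Hence $\|v\|\le2\sigma g^*+2\|\zeta\|$, where, given $U$, $g^*$ is the largest absolute value of at most $n^2$ standard Gaussian variables. As $\mathbb E(g^*)^2\le C\log n$,
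$$\mathbb E\|\hat z-z(U)\|^2\le C\,\frac nd\,\sigma^2\log n+o(1)\le C/\Gamma+o(1).\tag{10}$$

**Packing the digits.** For $k<d$, take
$$S^k(t)=t\,a^k-4\lfloor nt\rfloor\,a^{k+1}.$$
Then $t_1=y_1$ and $t_{k+1}=y_{k+1}+4\lfloor nt_k\rfloor$. It follows that
$$\lfloor nt_{k+1}\rfloor=\delta_{k+1}+4n\lfloor nt_k\rfloor.$$

Except with probability at most $d\sigma^2=o(1)$, all $|y_k|$ are less than $2$. The $\delta_k$ then lie in $\{-2n,\dots,2n-1\}$, a complete set of residues modulo $4n$, so $\lfloor nt_d\rfloor$ determines all of them. On this event $\hat z=\Phi(t_d)$, for a fixed function $\Phi:\mathbb R\to\mathcal N$ that is constant on each interval $[j/n,(j+1)/n)$.

Put $S^d(t)=t\,a^d+\Pi^\perp(\Phi(t)-\bar z)$. This defines an AAC model with
$$r_d=\Pi^\perp\big(z(U)-\Phi(t_d)+\sigma\xi\big).\tag{11}$$
By (10), $R_d\le n\sigma^2+C/\Gamma+o(1)$, which gives (7).

Finally, modify $\lfloor n\,\cdot\rfloor$ and $\Phi-\bar z$ within distance $\eta$ of $\frac1n\mathbb Z$, so that both are smooth and vanish at $0$, while $\|\Phi\|\le1$. Formula (11) still holds. Since $t_k-y_k$ was an integer, no value changes unless some $y_k$ lies within $\eta$ of $\frac1n\mathbb Z$. The probability of this event tends to $0$ with $\eta$. This completes the proof of Theorem 4. □

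### 4.4 Discussion

For $n^{-3/2}\le\sigma\le\sqrt{\nu/n}$, the run of paragraph 4.2 has $s\,d^{3/2}\asymp n$, and PCA needs order $n$ components to match it with a small tolerance. The order in Theorem 1 is therefore optimal in both $s$ and $d$. The axes were chosen by hand, and we do not claim that the index of [7] finds them.

This optimal run is additive, yet it is far better than PCA. There is no conflict with the uniqueness theorem of [7], which assumes additivity at all $n$ iterations (see also [8]).

Composition does bring a further gain, since logarithmic dimension is out of reach for every Perceptron. Inequality (1) shows what this gain requires. When $\sigma^2=\nu/n$, an AAC model with $Q_d\ge q$ and $d=o(n)$ must have
$$\max_kv_k\ge c\,\lambda_1\,n^2/d^3.$$
To go well below $n^{2/3}$ dimensions, some steps must therefore greatly increase the residual along later axes. A least squares step never increases it along any axis.

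## 5 Conclusion

For a bounded signal in Gaussian white noise and at fixed tolerance, $d$ iterations of the AAC algorithm are worth at most order $s\,d^{3/2}$ principal components. Translated curves attain this order. On the same curves, with noise of fixed total energy, the best AAC model has exponentially smaller dimension than any run of the algorithm. Neither a new projection index nor richer splines can close that gap, because it comes from the step-by-step least squares fit.

The case of Perceptrons with non-orthogonal axes is not fully settled. On these curves, we only place the required dimension between the orders $n^{1/2}$ and $n^{2/3}$.

## Appendix: Proof of Lemmas

**Proof of Lemma 2.2**

The vector $Y$ is a function of $(Z,\Pi\xi)$, so it is independent of $\Pi^\perp\xi$. Since $\Pi^\perp(X-F)=Y+\sigma\Pi^\perp\xi$ and $\Pi$ has rank at most $d$, we get (2).

Put $\omega(x)=\sum_{x<j\le n}(\lambda_j-\sigma^2)$ for integers $x\ge0$, and interpolate linearly. This function is convex and nonincreasing. Since $H$ is independent of $Z$, the optimality of PCA for $Z$ gives
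$$\mathbb E[{\rm dist}(Z,H)^2\mid H]\ge\omega(\dim H).$$
By Jensen's inequality, $\mathbb E\,{\rm dist}(Z,H)^2\ge\omega(d+D)$. This gives (3), because $R^{\rm PCA}_x=\omega(x)+(n-x)_+\sigma^2$.

If $F\in H$, then $Z-Y=F+\Pi(Z-F)$ belongs to $H$, so $\|Y\|\ge{\rm dist}(Z,H)$. Together with ${\rm dist}(Z,H)\le1$, this gives (4). □

**Proof of Lemma 2.3**

Put $c^k=\mathbb E[t_kr_{k-1}]/\sqrt{v_k}$, with $c^k=0$ if $v_k=0$. For every vector $w$, the variable $\langle w,r_k\rangle$ is the least squares residual of $\langle w,r_{k-1}\rangle$ on a space containing $t_k$. Hence
$$\mathbb E\langle w,r_k\rangle^2\le\mathbb E\langle w,r_{k-1}\rangle^2-\langle w,c^k\rangle^2.$$
It follows that $v_k\le\mathbb E\langle a^k,X\rangle^2\le\lambda_1$, and that $\sum_k\langle w,c^k\rangle^2\le\mathbb E\langle w,X\rangle^2$ for all $w$.

The $j$-th singular value of the matrix with columns $c^k$ is thus at most $\sqrt{\lambda_j}$. The same bound holds for the $d\times d$ matrix $(\langle a^j,c^k\rangle)_{j,k}$, since the axes are orthonormal.

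This last matrix is triangular, because $r_{k-1}$ is orthogonal to $a^j$ for $j<k$. Its diagonal entries, which are its eigenvalues, are the $\sqrt{v_k}$. Weyl's inequality [13] states that, for any square matrix and any $p>0$, the sum of the $p$-th powers of the moduli of the eigenvalues is at most the sum of the $p$-th powers of the singular values. Take $p=2/3$. □

**Proof of Lemma 2.4**

Put $w=\Pi(z-z_0)/\sigma$. Since $f(x)$ depends only on $\Pi x$, a shift of the Gaussian measure gives
$$\mathbb Ef(z+\sigma\xi)=\mathbb E\big[f(z_0+\sigma\xi)\,e^{\langle w,\xi\rangle-\|w\|^2/2}\big].$$
Let $He_j$ be the monic Hermite polynomials. The exponential has the orthogonal expansion $\sum_{j\ge0}\psi_j$, where
$$\psi_j=\frac{\|w\|^j}{j!}He_j\Big(\frac{\langle w,\xi\rangle}{\|w\|}\Big),\qquad\mathbb E\psi_j^2=\frac{\|w\|^{2j}}{j!}.$$
For $w=0$, only $\psi_0=1$ remains. For every unit vector $a$,
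$$\mathbb E[\psi_j\mid\langle a,\xi\rangle]=\frac{\langle a,w\rangle^j}{j!}He_j(\langle a,\xi\rangle).$$

The terms with $j<L$ therefore contribute an element of the span $H_0$ of the $dL$ vectors
$$\mathbb E\big[S^k(\langle a^k,z_0+\sigma\xi\rangle)\,He_j(\langle a^k,\xi\rangle)\big],\qquad1\le k\le d,\quad0\le j<L.$$
These vectors do not depend on $z$.

If $\|w\|^2\le L/(4e)$ and $j\ge L$, then $\mathbb E\psi_j^2\le(e\|w\|^2/j)^j\le4^{-j}$. By the Cauchy–Schwarz inequality, the remaining terms contribute a vector of norm at most $(6\cdot\frac43\cdot4^{-L})^{1/2}\le3\cdot2^{-L}$. □

**Proof of Lemma 4.1**

On its support, $h(x)=(1+\cos(\pi x/\ell))/(2\ell)$. The cosine sums to zero over $2\ell$ points with unit spacing, so $\sum_{i\in\mathbb Z}h(u-i)=1$. For $\ell\le u\le n+1-\ell$, only the indices $1,\dots,n$ contribute. Since $\int h=1$, we have $\bar z_i\le1/n'$, with equality for $2\ell\le i\le n-2\ell$. This proves the second assertion.

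The vectors $z(U)$ and $\bar z$ have coordinates in $[0,1/\ell]$ that sum to $1$. Hence $\|z(U)-\bar z\|^2\le2/\ell\le1$, and (H) holds. For a unit vector $a$, Jensen's inequality gives
$$\mathbb E\langle a,z(U)\rangle^2\le\sum_ia_i^2\,\bar z_i\le1/n',$$
which bounds $\lambda_1$. The function $\|z(u)\|^2$ has period $1$ on the range of $U$, so $\mathbb E\|z(U)\|^2=\beta$. As $\|\bar z\|^2\le1/n'$, the bounds on $R_0$ follow.

The Lipschitz bound holds because $h$ is continuously differentiable with compact support. Finally, $\sum_ih'(u-i)=0$ gives
$$\kappa'(u)=\sum_i-(u-i)\,h'(u-i).$$
Each term is nonnegative, and it is positive when $0<|u-i|<\ell$. Such an $i$ exists because $\ell\ge2$. Being continuous and periodic, $\kappa'$ has a positive minimum. □

**Proof of Lemma 4.2**

Let $v\in E_k$ and $j\ne k$, and let $\varphi$ be a bounded function. We have $\langle v,X\rangle=\langle v,z(U)\rangle+\sigma\langle v,\xi\rangle$. The second term is centered and independent of $y_j$.

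Whenever the first term is nonzero, the support of $z(U)$ misses $B_j$, so $y_j=\sigma\langle a^j,\xi\rangle$. Therefore
$$\mathbb E\big[\langle v,X\rangle\,\varphi(y_j)\big]=\langle v,\bar z\rangle\;\mathbb E\varphi(\sigma\langle a^j,\xi\rangle)=0.$$
Thus $\mathbb E[\langle v,X\rangle\mid y_j]=0$.

We show by induction on $j$ that $\langle v,r_{j-1}\rangle=\langle v,X\rangle$ for all $v\in E_k$ and all $k\ge j$. This is clear for $j=1$. If it holds for $j$, then $t_j=y_j$ because $a^j\in E_j$. For $v\in E_k$ with $k>j$, the least squares fit of $\langle v,r_{j-1}\rangle=\langle v,X\rangle$ by functions of $y_j$ is zero. Hence $\langle v,r_j\rangle=\langle v,X\rangle$. □
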